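# On the stable identifiability of causal graphs with the invariance principle

Claude

*Autonomous unpublished manuscript*

## Abstract

Two auxiliary environments with invariant mechanisms can identify the graph of an invertible causal model on $d$ variables, while the guarantees for nonlinear independent component analysis (ICA) use at least $d$. We show that this advantage disappears when conclusions must survive an arbitrarily small error in the distributions. For any smooth noise distributions and any $k<d$ auxiliary environments, we construct two causal models with opposite causal orders that are arbitrarily close in total variation in every environment. Each has a causal effect of fixed size that is absent from the other. The bound is sharp: Gaussian rescalings give stable conclusions exactly when they have rank $d$. The proof realizes indeterminacies of nonlinear ICA as limits of changes of causal order. For bi-Lipschitz mechanisms and random rescalings, we also show that orienting one edge can take exponentially many samples in $d$.

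## 1 Introduction

A single distribution rarely determines which variables cause which. One remedy is to observe the system in several environments that share their mechanisms and differ in their noise.

Montagna (2026) proved that two auxiliary environments suffice for arbitrary invertible mechanisms with Gaussian noise, whatever the size of the graph. Montagna and Locatello (2026) removed Gaussianity and extended the conclusion to counterfactuals. Both papers contrast this constant with the linear number of environments used in nonlinear ICA, and conclude that causal discovery is the easier problem. Both assume that the distributions are known exactly.

We ask whether these results can be made stable. Our requirement is modest: if a model has a substantial effect of one variable on another, then every model that fits all the environments closely enough should place the two variables in the same order. No finite-sample guarantee that is uniform over mechanisms can hold without this property.

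Our main contribution is the following.

> Stable identification of causal directions among $d$ variables takes exactly $d$ auxiliary environments. Fewer never suffice, even if the noise distributions are chosen by the learner and known exactly (Theorems 1 and 2).

Moreover:

- We give a new link between ICA and causal discovery. Every measure-preserving map with two monotonicity properties is a limit of maps between the noise vectors of two oppositely ordered causal models (Lemma 1).
- We show that well-conditioned mechanisms do not restore efficiency under the random rescalings used in the experiments of Montagna (2026). Orienting one edge can then take $e^{\Omega(d)}$ samples (Theorem 3).

**Main related works.** The closest results are the two identifiability theorems above. Rathod et al. (2026) give polynomial sample lower bounds for covariance-based estimators in a linear version of the setting. Our main construction borrows from Shah and Peters (2020) the device of hiding random variables in the low-order digits of another variable. Appendix B discusses further work.

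## 2 Preliminaries

We first recall the model, then define stable identifiability.

### 2.1 Structural causal models and ICA

A *causal model* is a system
$$X_i:=F_i(\mathbf X_{\mathrm{PA}_i},S_i),\qquad i=1,\dots,d,$$
over a directed acyclic graph, with $d\ge2$ and independent sources $S_i$. Solving it gives an ICA model $\mathbf X=\mathbf f(\mathbf S)$, and we refer to the causal model by $\mathbf f$. Sources are centred in the base environment. The model is *faithful at the mean* if $J_{\mathbf f^{-1}}(\mathbf f(0))_{ij}\ne0$ for every edge $j\to i$.

A density $q$ on $\mathbb R^d$ has forward and backward *Rosenblatt maps* (Rosenblatt, 1952):
$$g_i(\mathbf x)=\Phi^{-1}\big(P(X_i\le x_i\mid \mathbf X_{<i}=\mathbf x_{<i})\big),\qquad
\hat g_i(\mathbf x)=\Phi^{-1}\big(P(X_i\le x_i\mid \mathbf X_{>i}=\mathbf x_{>i})\big).$$
If $q$ is a finite Gaussian mixture, both are analytic triangular diffeomorphisms that send $q$ to the standard Gaussian. Their inverses are then causal models with orders $1,\dots,d$ and $d,\dots,1$.

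**Notational remarks.** We write $\Phi$ for the standard normal distribution function, $\gamma_d$ for the standard Gaussian density on $\mathbb R^d$, and $\mathrm{TV}$ for total variation distance. The pushforward of $p$ by $\mathbf f$ is $\mathbf f_*p$.

### 2.2 The invariance principle and stable identifiability

A *design* is a list of source densities $p^e(\mathbf s)=\prod_jp^e_j(s_j)$, for a base environment $e=0$ and auxiliary environments $e=1,\dots,k$. The map $\mathbf f$ does not depend on $e$. Given a design, we compare two models by
$$\Delta(\mathbf f,\hat{\mathbf f}):=\max_{0\le e\le k}\mathrm{TV}(\mathbf f_*p^e,\hat{\mathbf f}_*p^e).$$
With $n$ samples per environment, any test between the two errs under one of them with probability at least
$$\tfrac12\big(1-n(k+1)\Delta(\mathbf f,\hat{\mathbf f})\big).\tag{1}$$

Arbitrarily weak edges cannot be oriented stably, so we need a measure of strength. For $j\ne i$, the *effect* of $j$ on $i$ is
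$$\kappa_{j\to i}(\mathbf f):=\sup_{B\text{ Borel}}\big|\,\mathbb E\big[(S_j^2-1)\mathbf 1\{X_i\in B\}\big]\big|,\qquad \mathbf S\sim\gamma_d .$$
This is the largest rate at which a probability $P(X_i\in B)$ responds to rescaling $S_j$. It vanishes unless $j$ is an ancestor of $i$.

**Definition 1 (Stable identifiability).** A design is *stable* if for every $\kappa>0$ there is $\delta>0$ such that, for all causal models $\mathbf f,\hat{\mathbf f}$ and all $j\ne i$,
$$\Delta(\mathbf f,\hat{\mathbf f})\le\delta\ \text{ and }\ \kappa_{j\to i}(\mathbf f)\ge\kappa\quad\Longrightarrow\quad j\text{ is an ancestor of }i\text{ in }\hat{\mathbf f}.$$

No rate is prescribed, and $\delta$ may depend on $d$ and on the design.

> **Problem definition.** Find the least number of auxiliary environments in a stable design.

## 3 Theory

Assumptions 1 and 2 hold throughout. Assumption 3 is used only where stated.

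**Assumption 1 (Invertibility).** Causal models are $C^\infty$ diffeomorphisms of $\mathbb R^d$.

**Assumption 2 (Regular environments).** The densities $p^e_j$ are smooth and positive, and $p^0=\gamma_d$. For each $j$, some $e$ has $p^e_j\ne p^0_j$.

**Assumption 3 (Gaussian rescalings).** Each $p^e_j$ is the density of $N(0,(\lambda^e_j)^2)$, with $\lambda_j^e>0$ and $\lambda^0_j=1$.

**Discussion on Assumptions 1–3.** The condition $p^0=\gamma_d$ is a normalization, since a monotone change of each source can be absorbed into its mechanism. We write
$$r^e:=p^e/p^0,\qquad \boldsymbol\ell:=(\log r^1,\dots,\log r^k).$$
Under Assumption 3,
$$\log r^e(\mathbf s)=\text{const}-\tfrac12\sum_jA_{ej}s_j^2,\qquad A_{ej}:=(\lambda^e_j)^{-2}-1.\tag{2}$$
Suppose that $k=2$, that $A$ has no zero entry, and that the ratios $A_{2j}/A_{1j}$ are distinct. Theorem 1 of Montagna (2026) then identifies the graph of every model that is faithful at the mean.

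### 3.1 From ICA indeterminacies to reversed causal orders

A map that preserves $p^0$ and $\boldsymbol\ell$ preserves every environment, so it is an indeterminacy of the ICA problem. Such a map generally cannot be written as $\hat{\mathbf f}^{-1}\circ\mathbf f$ with both models acyclic. Our first lemma shows that this obstruction vanishes in the limit. It even allows an additional hidden source $S_0$.

Call a homeomorphism $\mathbf h=(h_0,\dots,h_d)$ of $\mathbb R^{d+1}$ *admissible* if it preserves $\gamma_{d+1}$, if $h_d$ is strictly increasing in $s_d$, and if $(\mathbf h^{-1})_1$ is strictly increasing in $s_1$. We write
$$(S_0,\mathbf S)\sim\gamma_{d+1},\qquad(\hat S_0,\hat{\mathbf S}):=\mathbf h(S_0,\mathbf S).$$

**Lemma 1.** *Let $\mathbf h$ be admissible. There are finite Gaussian mixtures $q_N$ and random vectors $\mathbf X_N\sim q_N$, coupled with $(S_0,\mathbf S)$, whose Rosenblatt maps satisfy*
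$$\mathbf g_N(\mathbf X_N)\to\mathbf S,\qquad\hat{\mathbf g}_N(\mathbf X_N)\to\hat{\mathbf S}\qquad\text{in probability.}$$
*The models $\mathbf g_N^{-1}$ and $\hat{\mathbf g}_N^{-1}$ have complete graphs and are faithful at the mean.*

The construction resembles a one-time pad. Each middle variable is a source plus a large random offset, and so has two readings:
$$X_i\approx W_i+S_i=\hat W_i+\hat S_i,\qquad 1<i<d.$$
The key $\mathbf W$ is stored in the low-order digits of $X_1$, and the key $\hat{\mathbf W}$ in those of $X_d$. Reading the variables forwards reveals $\mathbf S$ one coordinate at a time. Reading them backwards reveals $\hat{\mathbf S}$. The proof is in Appendix C.1.

**Lemma 2.** *Suppose that $J_{\boldsymbol\ell}$ has rank less than $d$ everywhere. After relabelling the nodes, some admissible $\mathbf h$ satisfies $\boldsymbol\ell(\hat{\mathbf S})=\boldsymbol\ell(\mathbf S)$ and $\operatorname{Cov}(S_1^2,\hat S_d^2)\ne0$.*

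The map is a short flow along the level sets of $\boldsymbol\ell$ (Appendix C.2). We can now state the main result.

**Theorem 1.** *Suppose that $k<d$, or more generally that $J_{\boldsymbol\ell}$ has rank less than $d$ everywhere. After relabelling the nodes, there is $\kappa>0$ such that for every $\delta>0$ there are analytic causal models $\mathbf f,\hat{\mathbf f}$ with the following properties.*

1. *Their graphs are complete, with orders $1,\dots,d$ and $d,\dots,1$. Both are faithful at the mean.*
2. *$\kappa_{1\to d}(\mathbf f)\ge\kappa$ and $\kappa_{d\to1}(\hat{\mathbf f})\ge\kappa$.*
3. *Their base distributions are the same finite Gaussian mixture, and $\Delta(\mathbf f,\hat{\mathbf f})\le\delta$.*

*In particular, the design is not stable.*

*Proof sketch (full proof in Appendix C.3).* Apply Lemma 1 to the map of Lemma 2. In environment $e$, the two models have densities $(r^e\circ\mathbf g_N)\,q_N$ and $(r^e\circ\hat{\mathbf g}_N)\,q_N$. These merge because $r^e(\mathbf S)=r^e(\hat{\mathbf S})$. The dependence between $X_1$ and $X_d$ tends to that between $S_1$ and $\hat S_d$, which keeps both effects away from zero. ∎

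**Consequences for two auxiliary environments.** Take $d\ge3$ and a design with $k=2$ that satisfies the conditions of Montagna (2026). Each model in Theorem 1 is then identifiable. Yet by (1), for every sample size there is such a pair on which no test does appreciably better than a coin toss. This holds even if the learner is told both candidates, and the candidates disagree on every edge.

Genericity assumptions do not remove the difficulty. The proof gives the bounds on the effects and on $\Delta$ for a total variation open set of base distributions.

**The size of the reversed effect.** In large graphs, the disputed relation can be a strong and nearly linear one. Let $\tilde X_i$ be the increasing transform of $X_i$ that is standard normal in the base environment.

**Proposition 1.** *Fix $k$, $\rho\in(0,1)$ and $\eta>0$. There is $d_0$ such that, for $d\ge d_0$ and every design satisfying Assumption 3, the models of Theorem 1 can be chosen, for every $\delta$, so that in the base environment*
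$$\big\|\tilde X_d-\rho\tilde X_1-\sqrt{1-\rho^2}\,S_d\big\|_{L^2}\le\eta\ \text{ under }\mathbf f,\qquad
\big\|\tilde X_1-\rho\tilde X_d-\sqrt{1-\rho^2}\,S_1\big\|_{L^2}\le\eta\ \text{ under }\hat{\mathbf f}.$$

The proof is in Appendix C.4.

### 3.2 Stability from $d$ auxiliary environments

The matching upper bound is a quantitative form of the argument of Hyvärinen and Morioka (2016).

**Theorem 2.** *Under Assumption 3, the design is stable if and only if $\operatorname{rank}A=d$. In that case there are $C,\alpha>0$, depending only on the design, such that*
$$|\kappa_{j\to i}(\mathbf f)-\kappa_{j\to i}(\hat{\mathbf f})|\le C\,\Delta(\mathbf f,\hat{\mathbf f})^\alpha\quad\text{for all }\mathbf f,\hat{\mathbf f}\text{ and }j\ne i.$$
*If $k=d$ and environment $j$ only doubles $S_j$, then $C$ and $\alpha$ are absolute constants.*

*Proof sketch (full proof in Appendix C.5).* Close distributions have close likelihood ratios. By (2), a matrix of rank $d$ recovers the squared sources from these ratios, and the squared sources determine the effects. ∎

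Together, Theorems 1 and 2 show that the least number of auxiliary environments in a stable design is exactly $d$.

### 3.3 Sample complexity with well-conditioned mechanisms

The mechanisms of Theorem 1 become ill-conditioned as $\delta\to0$. In high dimension there is a second obstruction, which needs no irregularity. One observation of many rescaled variables reveals the environment, so an invariant mechanism can imitate a changing one.

Let $d\ge3$ and $m:=(d-2)^{-1/2}\sum_{j\ge3}X_j$. Consider the linear model
$$X_j=S_j\quad(j\ge3),\qquad X_1=m+S_1,\qquad X_2=X_1-2m+S_2.\tag{3}$$
Define
$$D:=\min\Big\{\sum_{j\ge3}(\lambda^e_j-\lambda^{e'}_j)^2\ :\ \lambda^e_1/\lambda^e_2\ne\lambda^{e'}_1/\lambda^{e'}_2\Big\},$$
where $e,e'\in\{0,\dots,k\}$ and $\min\emptyset=\infty$.

**Theorem 3.** *Let Assumption 3 hold with all $\lambda^e_j\in[1/R,R]$, and let $\mathbf f$ be the model (3). There is a causal model $\hat{\mathbf f}$, whose graph is that of $\mathbf f$ with the edge $1\to2$ reversed, such that*
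$$\Delta(\mathbf f,\hat{\mathbf f})\le(k+4)\exp(-cD).$$
*Both models are faithful at the mean. They and their inverses are $C$-Lipschitz. The constants $c,C>0$ depend only on $R$.*

**Corollary 1.** *Suppose that $n$ samples per environment suffice to test between any two such bi-Lipschitz, faithful models that differ by an edge reversal, with error at most $1/4$.*

1. *If the $\lambda^e_j$, $e\ge1$, are drawn independently from a fixed nondegenerate law on $[1/R,R]$, then $n\ge c\,k^{-2}\exp(cd)$ with probability at least $1-k^2\exp(-cd)$.*
2. *If the $\lambda^e_j$ belong to a fixed finite set, then $n\ge c\,k^{-2}\exp(cd/k)$. A sample size polynomial in $d$ therefore requires $k=\Omega(d/\log d)$.*

*Here $c>0$ depends only on the law or on the finite set.*

Both proofs are in Appendix C.6. The first case covers the rescalings in the multivariate experiments of Montagna (2026).

## 4 Conclusion

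Acyclicity makes exact identification much cheaper for causal graphs than for nonlinear ICA. Over arbitrary invertible mechanisms, it does not reduce the number of environments needed for stable identification, which is $d$. Any uniform finite-sample guarantee with two environments must therefore restrict the mechanisms quantitatively. By Theorem 3, bi-Lipschitz bounds alone do not give polynomial sample complexity under random rescalings of constant size.

## A Limitations

Theorem 1 covers every design with $k<d$ but uses ill-conditioned mechanisms. Theorem 3 uses well-conditioned mechanisms but needs well-separated environments. We do not determine the sample complexity when the mechanisms are well conditioned and the rescalings shrink with $d$.

Theorem 2 separates pairs of models and does not supply an estimator. It also assumes that the two models share the design, and this cannot be dropped. The model $X_1=S_1$, $X_2=X_1+\epsilon S_2$ is $O(\epsilon)$-close in every environment to its reversal with the two source distributions exchanged.

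## B Related works

**Multiple environments for causal discovery.** Rothenhäusler et al. (2015) identify linear models from three environments. Monti et al. (2019) orient nonlinear relations through ICA, and Jalaldoust et al. (2025) derive tests for bijective mechanisms. Montagna (2026) and Montagna and Locatello (2026) obtain exact identifiability from two auxiliary environments. Our results are consistent with theirs and show that this count cannot be kept in a stable version.

**Impossibility of uniform inference.** Robins et al. (2003) rule out uniformly consistent causal inference from one distribution, using latent confounders and nearly cancelling paths. Li (2026) studies identified edges that are not separated from their alternatives in confounded linear models. Shah and Peters (2020) show that conditional independence has no nontrivial uniformly valid test. Our lower bound has no confounding, compares just two models, and stops holding at a sharp number of environments.

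**Origins of the techniques.** Measure-preserving maps, including radius-dependent rotations, are classical ICA indeterminacies (Hyvärinen and Pajunen, 1999). Buchholz et al. (2022) generate them by divergence-free flows. Drawing extra randomness from the first coordinate is related to the denseness theorem of Beiglböck and Lacker (2018). The new step in Lemma 1 is to control the Rosenblatt maps of one density in two opposite orders at once. Theorem 3 combines the loss of overlap in high dimension (D'Amour et al., 2021) with the view of the environment as a confounder (Huang et al., 2020).

## C Proof of the theoretical results

### C.1 Proof of Lemma 1

**Construction.** For $i=0,\dots,d$, put $U_i=\Phi(S_i)$ and $V_i=\Phi(\hat S_i)$. Both vectors are uniform on $(0,1)^{d+1}$. We have $\mathbf V=\mathbf H(\mathbf U)$ for a homeomorphism $\mathbf H$ with the same monotonicity properties as $\mathbf h$.

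Let $I_i=\lfloor NU_i\rfloor$ and $J_i=\lfloor NV_i\rfloor$. Let $\mathbf W=(W_2,\dots,W_{d-1})$ be uniform on $\{0,\dots,N^2-1\}^{d-2}$ and independent of $\mathbf U$. For $1<i<d$, set
$$Z_i=(W_i+I_i)\bmod N^2,\qquad\hat W_i=(Z_i-J_i)\bmod N^2.$$
For the two end nodes, set
$$Z_1=(I_1,I_0,\mathbf W),\qquad Z_d=(J_d,J_0,\hat{\mathbf W}),$$
and identify each tuple with its integer rank in lexicographic order. Finally, let $\mathbf Y=\mathbf Z+\mathbf T$, with $\mathbf T$ independent and uniform on $(0,1)^d$. Then $\mathbf Y$ has a density $\bar q_N$.

**The forward order.** Let $G_i(\mathbf y)=P(Y_i\le y_i\mid\mathbf Y_{<i}=\mathbf y_{<i})$. With $\mathbf z=\lfloor\mathbf y\rfloor$,
$$P(Z_i<z_i\mid\mathbf Z_{<i}=\mathbf z_{<i})\le G_i(\mathbf y)\le P(Z_i\le z_i\mid\mathbf Z_{<i}=\mathbf z_{<i}).$$
For $i\ge2$, the vectors $\mathbf Z_{<i}$ and $(\mathbf W,I_0,\dots,I_{i-1})$ determine each other. We claim that $G_i(\mathbf Y)\to U_i$ in probability for $i=1,\dots,d$.

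*Case $i=1$.* The leading entry of $Z_1$ is the uniform variable $I_1$. Hence $|G_1(\mathbf Y)-U_1|\le1/N$.

*Case $1<i<d$.* Given $\mathbf Z_{<i}$, the offset $W_i$ is known and $I_i$ is uniform. If $W_i\le N^2-N$, no reduction modulo $N^2$ occurs for any value of $I_i$, so $|G_i(\mathbf Y)-U_i|\le1/N$. The complementary event has probability less than $1/N$.

*Case $i=d$.* Fix a value $\mathbf u$ of $\mathbf U$ and $0<\epsilon<\min(u_d,1-u_d)$. By continuity and strict monotonicity, there is $\eta>0$ such that, whenever $\max_{0\le i<d}|u_i'-u_i|\le\eta$,
$$u_d'\le u_d-\epsilon\ \Rightarrow\ H_d(\mathbf u')<H_d(\mathbf u)-\eta,\qquad
u_d'\ge u_d+\epsilon\ \Rightarrow\ H_d(\mathbf u')>H_d(\mathbf u)+\eta.$$
Let $N>1/\eta$, and draw a fresh copy of $\mathbf U$ conditionally on $\mathbf Z_{<d}$. Its coordinates $0,\dots,d-1$ are within $1/N$ of those of $\mathbf u$, and its last coordinate is uniform. Its value of $J_d$ is therefore smaller than the realized one with probability at least $u_d-\epsilon$, and larger with probability at least $1-u_d-\epsilon$. Since $J_d$ is the leading entry of $Z_d$, we get $|G_d(\mathbf Y)-u_d|\le\epsilon$. This proves the claim.

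**The backward order.** Given $\mathbf U$, the vector $\hat{\mathbf W}$ is a cyclic shift of $\mathbf W$. So it is uniform and independent of $\mathbf V$. Also $Z_i=(\hat W_i+J_i)\bmod N^2$ for $1<i<d$. The construction is thus symmetric under exchanging $(\mathbf U,\mathbf W,\mathbf H)$ with $(\mathbf V,\hat{\mathbf W},\mathbf H^{-1})$ and reversing the order of the nodes. Hence the backward conditional distribution functions, evaluated at $\mathbf Y$, converge in probability to $V_1,\dots,V_d$.

**Smoothing.** Let $q$ be any positive density with $\|q-\bar q_N\|_1\le1/N$, and let $G_i^q$ be its forward conditional distribution functions. The triangle inequality and contraction of the $L^1$ norm under marginalization give
$$\int\bar q_N(\mathbf y_{<i})\,\big|q(y_i\mid\mathbf y_{<i})-\bar q_N(y_i\mid\mathbf y_{<i})\big|\,d\mathbf y_{\le i}\le2\|q-\bar q_N\|_1 .$$
Hence $\mathbb E|G_i^q(\mathbf Y)-G_i(\mathbf Y)|\le2/N$, and likewise in the backward order.

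Couple $\mathbf X_N\sim q$ with $\mathbf Y$ so that they differ with probability at most $1/N$. Applying the continuous function $\Phi^{-1}$ gives the two limits in the lemma, for any such choice $q=q_N$. Finite Gaussian mixtures are $L^1$-dense among densities, so we may take $q_N$ to be one, with $\|q_N-\bar q_N\|_1<1/N$.

**Faithfulness.** Fix the number of mixture components. The positive weights, means and positive definite covariances range over an open convex subset of an affine space. By the analytic implicit function theorem, the quantities
$$\partial_jg_i(\mathbf g^{-1}(0))\quad(j<i),\qquad\partial_j\hat g_i(\hat{\mathbf g}^{-1}(0))\quad(j>i)$$
are analytic in these parameters.

None of them vanishes when all components equal $N(0,I+\mathbf 1\mathbf 1^T)$. Indeed, the regression of one coordinate on any $t$ others then has all coefficients equal to $1/(t+1)$. So all these quantities are nonzero for almost every parameter. An arbitrarily small perturbation of $q_N$ makes both graphs complete and both models faithful at the mean. ∎

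### C.2 Proof of Lemma 2

Column $j$ of $J_{\boldsymbol\ell}$ depends only on $s_j$, and by Assumption 2 it is not identically zero. So there is an open box on which no column and no coordinate $s_j$ vanishes. Near a point of maximal rank in this box, the rank is constant and less than $d$. There we can choose a smooth, nowhere zero vector field $\mathbf w$ with $J_{\boldsymbol\ell}\mathbf w=0$.

Since no column vanishes, $\mathbf w$ has at least two nonzero coordinates at that point. Label them $1$ and $d$. Multiply $\mathbf w$ by a bump function with small support. Now $\mathbf w$ is smooth and compactly supported on $\mathbb R^d$, and $s_1s_dw_1w_d$ does not change sign and is not identically zero.

Choose a nonzero $\psi\in C_c^\infty(\mathbb R)$, and define
$$\mathbf v(s_0,\mathbf s):=\frac{\big(-\psi(s_0)\operatorname{div}\mathbf w(\mathbf s),\ \ \psi'(s_0)\,\mathbf w(\mathbf s)\big)}{\gamma_{d+1}(s_0,\mathbf s)} .$$
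This field has compact support and satisfies $\operatorname{div}(\gamma_{d+1}\mathbf v)=0$. Its flow $\mathbf h^t$ therefore preserves $\gamma_{d+1}$. The flow preserves $\boldsymbol\ell$ because $J_{\boldsymbol\ell}\mathbf w=0$. As $t\to0$, the Jacobians of $\mathbf h^{\pm t}$ tend uniformly to the identity, so $\mathbf h^t$ is admissible for small $t$.

Let $\Gamma(t)=\operatorname{Cov}(S_1^2,h^t_d(S_0,\mathbf S)^2)$ and $\mathcal L=\mathbf v\cdot\nabla$. Then $\Gamma(0)=0$, and
$$\Gamma'(0)=\mathbb E[S_1^2\,\mathcal L(S_d^2)]=\int\psi'(s_0)\,ds_0\int2s_1^2s_dw_d\,d\mathbf s=0.$$
Integration by parts, using $\operatorname{div}(\gamma_{d+1}\mathbf v)=0$, gives
$$\Gamma''(0)=\mathbb E[S_1^2\,\mathcal L^2(S_d^2)]=-\mathbb E[\mathcal L(S_1^2)\,\mathcal L(S_d^2)]=-4\,\mathbb E[S_1S_dv_1v_d]\ne0.$$
Take $\mathbf h=\mathbf h^t$ for a small $t>0$. ∎

### C.3 Proof of Theorem 1

Take $\mathbf h$ from Lemma 2 and apply Lemma 1. Set $\mathbf f_N=\mathbf g_N^{-1}$ and $\hat{\mathbf f}_N=\hat{\mathbf g}_N^{-1}$. These models satisfy property 1 and share the base density $q_N$.

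By change of variables, $(\mathbf f_N)_*p^e$ has density $(r^e\circ\mathbf g_N)\,q_N$, and similarly for $\hat{\mathbf f}_N$. Therefore
$$2\,\mathrm{TV}\big((\mathbf f_N)_*p^e,(\hat{\mathbf f}_N)_*p^e\big)=\mathbb E\big|r^e(\mathbf g_N(\mathbf X_N))-r^e(\hat{\mathbf g}_N(\mathbf X_N))\big|.$$
Both terms inside the absolute value converge in probability to $r^e(\mathbf S)=r^e(\hat{\mathbf S})$. For every $N$, each has the law of the integrable variable $r^e(\mathbf S)$, so they are uniformly integrable. Hence $\Delta(\mathbf f_N,\hat{\mathbf f}_N)\to0$, which gives property 3.

By Fubini's theorem,
$$\int_0^\infty\mathbb E\big[(S_1^2-1)\mathbf 1\{\hat S_d^2>t\}\big]\,dt=\operatorname{Cov}(S_1^2,\hat S_d^2)\ne0.$$
Fix $t$ at which the integrand is nonzero. The function $\hat g_{N,d}$ depends only on $x_d$, so
$$\kappa_{1\to d}(\mathbf f_N)\ge\Big|\mathbb E\big[(g_{N,1}(\mathbf X_N)^2-1)\,\mathbf 1\{\hat g_{N,d}(\mathbf X_N)^2>t\}\big]\Big|.$$
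By uniform integrability and $P(\hat S_d^2=t)=0$, the right side tends to the absolute value of that integrand. Since $g_{N,1}$ depends only on $x_1$, the same argument gives $\liminf_N\kappa_{d\to1}(\hat{\mathbf f}_N)>0$. Choose $\kappa>0$ below both lower limits. For each $\delta$, take $N$ large. ∎

### C.4 Proof of Proposition 1

**A kernel vector.** Choose a basis $(A_j)_{j\in B}$ of the column space of $A$ with maximal volume among bases made of columns. By Cramer's rule, every column has coordinates in $[-1,1]^B$, where $|B|\le k$.

Given $\epsilon>0$, suppose $d>k+\lceil2/\epsilon\rceil^k$. By the pigeonhole principle, two columns outside $B$ have coordinates within $\epsilon$ of each other. Label them $1$ and $d$. Then $A\mathbf c=0$ for a vector supported on $K=B\cup\{1,d\}$, with
$$c_1=-1,\qquad c_d=1,\qquad|c_j|\le\epsilon\quad(j\in B).$$

**A flow.** Put $y_j=s_j^2$, $z_0=y_1+y_d$, and $z_j=y_j+c_jy_1$ for $j\in B$. The vector $\mathbf z$ does not change when $\mathbf y$ moves along $\mathbf c$. Let $\bar\rho=\sqrt{1-\rho^2}$.

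Choose a smooth function $\chi(\mathbf z)\in[0,1]$, compactly supported in $[0,\infty)\times(0,\infty)^B$, with $|z_0\,\partial_{z_0}\chi|\le\bar\rho/8$. By letting it decay slowly in $\log z_0$, we can make it equal to $1$ on any prescribed compact subset. For $j\in K$, define
$$v_j=c_j\,\frac{s_1s_d}{s_j}\,\chi(\mathbf z)\prod_{i\in B}\frac{|s_i|}{\sqrt{z_i}}\exp\Big(\frac{y_i-z_i}2\Big),$$
extended by zero off the support of $\chi$. For small $\epsilon$, this field is supported in a fixed compact subset of $\mathbb R^K$ on which $s_i\ne0$ for all $i\in B$. It is therefore smooth, jointly in $\mathbf s$ and $\mathbf c_B$.

The vector $(s_jv_j)_j$ is parallel to $\mathbf c$, so the flow preserves $\boldsymbol\ell$ by (2). On each orthant of $\mathbf s_B$, we have $\gamma_{|K|}v_j=c_j\Psi(\mathbf z)\prod_{i\in K\setminus\{j\}}s_i$ for a function $\Psi$ that does not depend on $j$. Hence
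$$\operatorname{div}(\gamma_{|K|}\mathbf v)=2\Big(\prod_{i\in K}s_i\Big)\sum_{j\in K}c_j\,\partial_{y_j}\Psi=0,$$
and the flow preserves the Gaussian measure. Let $\mathbf h$ be the flow at time $\theta=\arcsin\rho$, extended by the identity on all other coordinates.

**Comparison with a rotation.** When $\mathbf c_B=0$, the map $\mathbf h$ rotates $(s_1,s_d)$ by the angle $\theta\chi(\mathbf z)$. Thus
$$\partial_dh_d\ge\cos\theta-2\theta\,|z_0\,\partial_{z_0}\chi|\ge\bar\rho/2,$$
and the same bound holds for $\partial_1(\mathbf h^{-1})_1$. If $\chi=1$ on a large enough set, then
$$\|\hat S_d-\rho S_1-\bar\rho S_d\|_{L^2}<\eta,\qquad\|S_1-\rho\hat S_d-\bar\rho\hat S_1\|_{L^2}<\eta,\qquad\operatorname{Cov}(S_1^2,\hat S_d^2)>\rho^2.\tag{4}$$
Indeed, the exact rotation gives the values $0$, $0$ and $2\rho^2$.

Fix such a $\chi$. The maps $\mathbf h^{\pm1}$ depend continuously on $\mathbf c_B$ in the uniform $C^1$ norm. So admissibility and (4) persist for some $\epsilon>0$ depending only on $k,\rho,\eta$. This determines $d_0$.

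Run the proof of Theorem 1 with this $\mathbf h$. We have $\tilde X_1=g_{N,1}(\mathbf X_N)$ and $\tilde X_d=\hat g_{N,d}(\mathbf X_N)$. The limits in Lemma 1 hold in $L^2$, since all the variables involved are standard Gaussian. The claim follows from (4) for large $N$. ∎

### C.5 Proof of Theorem 2

By (2), $J_{\boldsymbol\ell}(\mathbf s)=-A\operatorname{diag}(\mathbf s)$. If $\operatorname{rank}A<d$, Theorem 1 shows that the design is not stable.

Suppose that $\operatorname{rank}A=d$ and $\Delta(\mathbf f,\hat{\mathbf f})\le\delta$, where $0<\delta\le1$. Let $Q^e,\hat Q^e$ be the observed laws, and set $L_e=\log(dQ^e/d\hat Q^e)$. Let $\mathbf y(\mathbf x)$ and $\hat{\mathbf y}(\mathbf x)$ be the coordinatewise squares of $\mathbf f^{-1}(\mathbf x)$ and $\hat{\mathbf f}^{-1}(\mathbf x)$. Jacobian determinants cancel between environments, so (2) gives
$$\big(A(\hat{\mathbf y}-\mathbf y)\big)_e=2(L_e-L_0).\tag{5}$$

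If $|L_e|>\sqrt\delta$, then $|1-\exp(-L_e)|\ge\sqrt\delta/2$. Since $\mathbb E_{Q^e}|1-\exp(-L_e)|\le2\delta$, Markov's inequality gives
$$Q^e(|L_e|>\sqrt\delta)\le4\sqrt\delta.$$
For some $\epsilon>0$ depending only on the design, all the Gaussian integrals $\int(p^0/p^e)^{1+\epsilon}p^e$ are finite. By Hölder's inequality, $Q^0(E)\le C\,Q^e(E)^{\epsilon/(1+\epsilon)}$ for every event $E$.

Put $\alpha=\epsilon/(4+4\epsilon)$. Applying a left inverse of $A$ to (5) shows that $|y_j-\hat y_j|\le C\sqrt\delta$ outside a set of $Q^0$-probability at most $C\delta^{2\alpha}$.

Couple $\mathbf X\sim Q^0$ and $\hat{\mathbf X}\sim\hat Q^0$ so that they differ with probability at most $\delta$. For any Borel set $B$, the variables
$$(y_j(\mathbf X)-1)\mathbf 1\{X_i\in B\},\qquad(\hat y_j(\hat{\mathbf X})-1)\mathbf 1\{\hat X_i\in B\}$$
have $L^2$ norm at most $\sqrt2$. They differ by at most $C\sqrt\delta$ outside an event of probability at most $C\delta^{2\alpha}$. By Cauchy–Schwarz, their means differ by at most $C\delta^\alpha$.

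Taking the supremum over $B$ proves the inequality. Stability follows because a positive effect implies ancestry.

If environment $j$ only doubles $S_j$, then (5) recovers $\hat y_j-y_j$ from $L_0$ and $L_j$ alone, and $p^0/p^j\le2$. All the constants are then absolute. ∎

### C.6 Proofs of Theorem 3 and Corollary 1

Constants in the proof of the theorem depend only on $R$. Write $\mathbf Z=(X_j)_{j\ge3}$, $Y_1=X_1-m$ and $Y_2=X_2+m$. In model (3), $(Y_1,Y_2)=(S_1,S_1+S_2)$ is independent of $\mathbf Z$. Set
$$\beta_e=\lambda^e_2\big/\sqrt{(\lambda^e_1)^2+(\lambda^e_2)^2}\in[\beta_-,\beta_+]\subset(0,1).$$
Comparing covariances shows that, in environment $e$, the same law is generated by
$$Y_2=S_2/\beta_e,\qquad Y_1=(1-\beta_e^2)Y_2+\beta_eS_1.\tag{6}$$
If $D=0$ or $D=\infty$, model (6) with the constant $\beta_0$ proves the theorem. So assume $0<D<\infty$.

**Recovering $\beta_e$ from $\mathbf Z$.** The map $\phi(\mathbf z)=(\cos z_j)_{j\ge3}$ is $1$-Lipschitz. Its mean in environment $e$ is $\mu^e=(\exp(-(\lambda^e_j)^2/2))_{j\ge3}$. There is $t=c_1\sqrt D$, with $c_1>0$, such that $|\mu^e-\mu^{e'}|\ge4t$ whenever $\beta_e\ne\beta_{e'}$. Define
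$$\mathcal Z_e=\Big\{\mathbf z:\Big\langle\phi(\mathbf z)-\mu^e,\frac{\mu^{e'}-\mu^e}{|\mu^{e'}-\mu^e|}\Big\rangle\le t\ \text{ for all }e'\text{ with }\beta_{e'}\ne\beta_e\Big\}.$$
By Hoeffding's inequality, $\mathbf Z\notin\mathcal Z_e$ has probability at most $k\exp(-t^2/2)$ in environment $e$.

If $\beta_e\ne\beta_{e'}$, the sets $\mathcal Z_e$ and $\mathcal Z_{e'}$ are at distance at least $2t$. So the function equal to $\beta_e$ on the $t/2$-neighbourhood of each $\mathcal Z_e$ is well defined and $1/t$-Lipschitz. Extend it to the whole space with the same Lipschitz constant, and truncate it to $[\beta_-,\beta_+]$. Then convolve it with a smooth probability kernel supported in the ball of radius $t/2$. The result is a smooth function $\beta$ with $|\nabla\beta|\le1/t$ and $\beta=\beta_e$ on $\mathcal Z_e$.

**The reversed model.** Choose a smooth $\tau$ with $\tau(u)=u$ on $[-t,t]$, $0\le\tau'\le1$ and $|\tau|\le2t$. Define $\hat{\mathbf f}$ by $\mathbf Z=(S_j)_{j\ge3}$ and, with $\beta=\beta(\mathbf Z)$,
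$$Y_2=S_2+(\beta^{-1}-1)\tau(S_2),\qquad Y_1=(1-\beta^2)\tau(Y_2)+S_1+(\beta-1)\tau(S_1).$$
In environment $e$, this agrees with (6) whenever $\mathbf Z\in\mathcal Z_e$, $|S_1|\le t$ and $|S_2|\le\beta_-t$. Gaussian tail bounds now give $\Delta\le(k+4)\exp(-cD)$.

We have $\partial Y_2/\partial S_2\in[1,1/\beta_-]$ and $\partial Y_1/\partial S_1\in[\beta_-,1]$. The full gradients of $Y_1$ and $Y_2$ are bounded because $|\tau|\,|\nabla\beta|\le2$, and $|\nabla m|=1$. So $\hat{\mathbf f}$ is a triangular diffeomorphism whose Jacobian and inverse Jacobian have bounded operator norm. The same holds for $\mathbf f$.

At $\mathbf s=0$, the terms containing $\nabla\beta$ vanish, and
$$dS_2=\beta\,(dX_2+dm),\qquad\beta\,dS_1=dX_1-(1-\beta^2)\,dX_2-(2-\beta^2)\,dm.$$
All these coefficients are nonzero. Hence $\hat{\mathbf f}$ has the stated graph and is faithful at the mean, as is the linear model $\mathbf f$. ∎

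**Proof of Corollary 1.** By (1) and Theorem 3, for every labelling of the nodes,
$$n\ge\frac{\exp(cD)}{2(k+1)(k+4)}.$$

In the first case, each sum in the definition of $D$ has $d-2$ independent bounded terms with a common positive mean. Hoeffding's inequality and a union bound over at most $k^2$ pairs give $D\ge cd$ with the stated probability.

In the second case, join two environments if their rescalings differ in at most $(d-2)/k$ coordinates. A spanning forest of this graph has at most $k$ edges, so at most $d-2$ coordinates vary within a component. Label two of the remaining coordinates $1$ and $2$.

Environments with different ratios $\lambda_1/\lambda_2$ lie in different components. They therefore differ in more than $(d-2)/k-2$ of the coordinates $j\ge3$. Each such difference is at least the smallest gap in the finite set. Thus $D\ge c\,(d/k-4)$, and the bound follows. ∎
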